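# Learning a Ground Truth Ranking from an Optimal Number of Noisy Approval Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a ground truth ranking of $m$ alternatives from approval votes. Each agent approves a uniformly random number of top alternatives in a Mallows ranking with her own unknown noise parameter. Caragiannis and Micha proved that $O(m^2\gamma^{-2}\ln(m/\epsilon))$ agents suffice for success probability $1-\epsilon$, where $(1+\gamma)/2$ is the average noise parameter. With the same votes and the same assumptions, we reduce this to
$$O\big((m/\gamma+1/\gamma^2)\ln(m/\epsilon)\big),$$
and we prove a matching lower bound. The improvement cannot be obtained by counting approvals. Instead, we use a polynomial-time rule that learns how much weight each vote deserves, without any knowledge of the noise. For identical agents, we show that counting is enough and determine the sharp threshold for recovery. This also confirms the conjectured polynomial sample complexity of balanced approval voting.

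## 1 Introduction

How many people must be consulted in order to rank a set of alternatives correctly, if each of them only names the alternatives she likes best? Questions of this kind belong to the tradition in social choice that treats votes as noisy observations of a *ground truth* [Young, 1988]. The standard noise model is due to Mallows [1957]. Its parameter $p$ ranges from $1/2$, for a uniformly random opinion, to $1$, for a perfect one. The *sample complexity* of a voting rule is the number of votes it needs to find the ground truth with probability $1-\epsilon$. For complete rankings of $m$ alternatives and fixed $p>1/2$, logarithmically many votes are enough [Caragiannis *et al.*, 2016].

Caragiannis and Micha [2017] studied this question for *approval votes*. They showed that votes of any single size lead to exponential sample complexity. Their main theorem concerns *randomized approval*, which requests a vote of uniformly random size from each agent and sorts the alternatives by their approvals. The agents may have different noise parameters. If their average is $p^*$ and $\gamma^*=2p^*-1$, the theorem guarantees success when the number of agents satisfies
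$$n\ge \frac{2(m-1)^2}{(\gamma^*)^2}\ln\frac m\epsilon .\tag{1}$$

The closest later work is by Garg *et al.* [2019]. For identically distributed votes, they express the rate at which the error decays with $n$ through the probabilities that one alternative of a pair is approved and the other is not. They evaluate these probabilities numerically for the Mallows model. Their formula readily implies a bound of $O(m(\gamma^*)^{-2}\ln(m/\epsilon))$ for identical agents. We know of no improvement on the order of (1) for agents with different noise parameters.

Our main result (Theorem 3, Section 4) is that
$$n=O\left(\left(\frac m{\gamma^*}+\frac1{(\gamma^*)^2}\right)\ln\frac m\epsilon\right)\tag{2}$$
agents suffice under exactly the assumptions of (1). This saves a factor of order $\min\{m/\gamma^*,m^2\}$. The votes are collected as before, but they are aggregated by a new rule that we call *reweighted approval*. Section 3 shows that a new rule is needed, since counting can require $\Omega(m^2/(\gamma^*)^2)$ votes. It also shows that, for $p^*$ bounded away from $1$, no rule beats (2), even if it knows the noise and chooses the vote sizes adaptively.

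Weighting agents by estimated competence is an old idea [Dawid and Skene, 1979]. Allouche *et al.* [2022] weight approval votes by their size in order to identify a single correct alternative. Collas and Irurozki [2021] separate experts from non-experts using distances between ordered top-$k$ lists. We borrow from Mao *et al.* [2018] the plan of refining a rough ranking in stages, each with fresh data. Our contribution is a system of weights that loses only a constant factor against the lower bound, although each agent supplies just one unordered set and the noise levels are arbitrary.

In Section 5 we return to counting, for identical agents. We prove (2) with explicit constants for randomized approval and for its deterministic *balanced* variant, for which Caragiannis and Micha conjectured a polynomial bound. We also find the exact leading constant for fixed $p$. It shows that uniform vote sizes are asymptotically best among independent, identically distributed sizes, as they suggested. Section 6 lists some open problems.

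## 2 Preliminaries

There are $n$ agents and a set $A=\{a_1,\dots,a_m\}$ of $m\ge2$ alternatives. We write $\sigma(a)$ for the position of $a$ in a ranking $\sigma$, and $\mathrm{top}_r(\sigma)$ for the set of its first $r$ alternatives. In the analysis, the ground truth satisfies $\sigma^*(a_i)=i$. The notation $x\lesssim y$ means that $x\le Cy$ for an absolute constant $C$.

An agent with parameter $p\in[1/2,1]$ holds a random ranking $\pi$. Its probability is proportional to $\phi^{\mathrm{KT}(\pi,\sigma^*)}$, where $\phi=(1-p)/p$, KT is the Kendall-tau distance, and $0^0=1$. When asked for a vote of size $r\in[m-1]$, she reports $S=\mathrm{top}_r(\pi)$. Different agents are independent, and $A_\ell$ denotes the vote of agent $\ell$. Randomized approval draws the sizes independently and uniformly from $[m-1]$, and breaks ties in approval score uniformly at random.

We define the *advantage* and the *width* of an agent as
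$$\gamma=2p-1=\frac{1-\phi}{1+\phi},\qquad \lambda=1+\phi+\dots+\phi^{m-1}.$$
The average advantage of the agents is $\gamma^*$. Since $1=\lambda(1-\phi)+\phi^m$, $\phi^m\le\lambda/m$ and $\gamma\le1-\phi\le2\gamma$, we have
$$1\le\lambda\le m,\qquad \gamma\le 1/\lambda\le2\gamma+1/m.\tag{3}$$

For a set $S$ of size $r$, let $\delta(S,\sigma)$ count the pairs $a\in S$, $b\notin S$ with $\sigma(a)>\sigma(b)$. Equivalently,
$$\delta(S,\sigma)=\sum_{a\in S}\sigma(a)-\binom{r+1}2=\sum_{a\in S\triangle\mathrm{top}_r(\sigma)}\left|\sigma(a)-r-\tfrac12\right|.\tag{4}$$
A vote of size $r$ equals $S$ with probability proportional to $\phi^{\delta(S,\sigma^*)}$ [Caragiannis and Micha, 2017, Theorem 3]. Indeed, summing over the orders inside $S$ and inside $A\setminus S$ gives a factor that depends on neither $S$ nor $\sigma^*$.

We use two standard properties of Mallows rankings [Fligner and Verducci, 1988; Doignon *et al.*, 2004].

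- **(F1)** Let $G_j$ be the rank, according to $\sigma^*$, of the $j$-th alternative of $\pi$ among the alternatives in positions $j,\dots,m$ of $\pi$. The $G_j$ are independent, and $\Pr[G_j=g]\propto\phi^{g-1}$ on $[m-j+1]$.
- **(F2)** Let $U_i=|\{j<i:\pi(a_j)>\pi(a_i)\}|$ and $V_i=|\{j>i:\pi(a_j)<\pi(a_i)\}|$, so that $\pi(a_i)=i-U_i+V_i$. Each takes the value $u$ with probability proportional to $\phi^u$, on $\{0,\dots,i-1\}$ and $\{0,\dots,m-i\}$, respectively.

Let $X_{ab}(S)=\mathbb I\{a\in S\}-\mathbb I\{b\in S\}$, and abbreviate $X_{a_ia_{i+1}}$ by $X_i$. A vote *separates* $a$ and $b$ if $X_{ab}\neq0$. Exchanging the roles of $a$ and $b$ in $S$ gives the set $S^{ab}$.

The next lemma collects the basic estimates. Part (a) extends the swapping argument of Caragiannis and Micha to non-adjacent pairs. The displacement bounds in (b) are well known; see Bhatnagar and Peled [2015].

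**Lemma 1.** *Let $S=\mathrm{top}_r(\pi)$ for a fixed size $r$.*

*(a) Let $a=a_i$ and $b=a_{i+d}$ with $d\ge1$. If $f$ is invariant under $S\mapsto S^{ab}$, then $\mathbb E[fX_{ab}]=\theta_d\,\mathbb E[f|X_{ab}|]$, where $\theta_d=\frac{1-\phi^d}{1+\phi^d}$. Moreover, $\theta_1=\gamma$ and $\frac12\min\{1,d\gamma\}\le\theta_d\le\min\{1,d\gamma\}$.*

*(b) For an integer $u\ge1$, each of the events $\pi(a_i)\le i-u$ and $\pi(a_i)\ge i+u$ has probability at most $\phi^u$. Also, $\mathbb E|\pi(a_i)-i|\le2\lambda$ and $\mathbb E[\delta(S,\sigma^*)]\le2\lambda^2$.*

*(c) For distinct $a,b\in A$, every position $k$ and every real $u\geq 0$, we have $\Pr[\pi(b)=k]\le1/\lambda$ and $\Pr[|\pi(a)-\pi(b)|\le u]\le2u/\lambda$.*

*Proof.* (a) The map $S\mapsto S^{ab}$ is a bijection from the sets with $X_{ab}=1$ to those with $X_{ab}=-1$. By (4), it multiplies probabilities by $\phi^d$, which gives the identity. The bounds are clear for $\gamma=1$. Otherwise $\theta_d=\tanh(d\,\mathrm{artanh}\,\gamma)$, which lies between $\tanh(d\gamma)$ and $\min\{1,d\gamma\}$.

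(b) The tail bounds follow from (F2), and summing them bounds the expected displacement. They also show that the two alternatives with $|\sigma^*(a)-r-\frac12|=u-\frac12$ each belong to $S\triangle\mathrm{top}_r(\sigma^*)$ with probability at most $\phi^u$. By (4), $\mathbb E[\delta(S,\sigma^*)]\le2\sum_{u=1}^{m-1}u\phi^u\le2\lambda^2$.

(c) Condition on the relative order of the alternatives other than $b$. If $b$ takes position $k$ with probability $x$, it takes position $k'$ with probability at least $x\phi^{|k-k'|}$. As $\sum_{k'}\phi^{|k-k'|}\ge\lambda$, we get $x\le1/\lambda$. At most $2u$ positions put $b$ within distance $u$ of $a$. $\square$

Since $\sum_iX_i=X_{a_1a_m}$, part (a) gives, for a vote of any size,
$$\gamma\sum_{i=1}^{m-1}\Pr[X_i\ne0]=\sum_{i=1}^{m-1}\mathbb E[X_i]\le\min\{1,(m-1)\gamma\}.\tag{5}$$

## 3 Lower Bounds on the Mallows Sample Complexity

We present the negative results first. Intuitively, (5) says that a vote carries a limited amount of evidence, which has to be shared among $m-1$ adjacent pairs. The size of the vote only affects how it is shared. A standard change-of-measure argument (see, e.g., Kaufmann *et al.* [2016]) makes this precise.

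**Theorem 1.** *Let all agents have the same known advantage $\gamma\in(0,1)$, and let $0<\epsilon\le1/4$. Consider a possibly randomized rule that requests $n$ votes and may choose each size after seeing the earlier votes. If it returns every ground truth with probability at least $1-\epsilon$, then*
$$n\ge\frac{1-\gamma}8\max\left\{\frac{m-1}\gamma,\frac1{\gamma^2}\right\}\ln\frac{m-1}\epsilon.$$

*Proof.* Let $P_\sigma$ be the distribution of the whole execution under ground truth $\sigma$. Let $\sigma^i$ be $\sigma$ with positions $i$ and $i+1$ exchanged, and define $X_i$ relative to $\sigma$. By (4), the log-likelihood ratio of $P_\sigma$ to $P_{\sigma^i}$ is $\ln(1/\phi)\sum_\ell X_i(A_\ell)$. Apply (5) to each vote, conditionally on the past and on its size. Since $\ln(1/\phi)\le2\gamma/(1-\gamma)$, the Kullback–Leibler divergences satisfy
$$\frac1{m-1}\sum_{i=1}^{m-1}\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le\frac{2\gamma n}{1-\gamma}\min\left\{\frac1{m-1},\gamma\right\}.\tag{6}$$

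Let $y(\sigma,i)$ be the probability of returning $\sigma$ when the ground truth is $\sigma^i$. The data processing inequality, applied to the event that $\sigma$ is returned, gives
$$\mathrm{KL}(P_\sigma\|P_{\sigma^i})\ge(1-\epsilon)\ln\frac1{y(\sigma,i)}-\ln2.$$
Under any ground truth, its $m-1$ neighbours are returned with total probability at most $\epsilon$. So the average of $y(\sigma,i)$ over all $\sigma$ and $i$ is at most $\epsilon/(m-1)$. By Jensen's inequality, the average divergence is at least
$$\frac34\ln\frac{m-1}\epsilon-\ln2\ge\frac14\ln\frac{m-1}\epsilon.$$
Comparing with (6) proves the theorem. $\square$

Counting faces a further obstacle. A perfect agent separates a given adjacent pair only once in $m-1$ times. A random agent does so with constant probability, and her votes drown out the useful ones.

**Theorem 2.** *Let $0<\gamma^*\le1/2$. Suppose that $\gamma^*n$ agents have $p=1$ and the others have $p=1/2$. If randomized approval succeeds with probability at least $3/4$, then $n\ge(m-1)^2/(96(\gamma^*)^2)$.*

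*Proof.* Write the score of $a_1$ minus that of $a_2$ as $B+Z$, where $B$ comes from the perfect agents and $Z$ from the others. Then $B\ge0$ is independent of $Z$ and has mean $\gamma^*n/(m-1)$.

The variable $Z$ is a sum of $K$ independent fair signs, where $K$ is binomial with at least $n/2$ trials and success probability $\frac{m+1}{3(m-1)}\ge\frac13$. Hence $\mathbb E[1/(K+1)]\le6/n$, and every value of $Z$ has probability at most $\mathbb E[(K+1)^{-1/2}]\le\sqrt{6/n}$.

Given $B=0$, alternative $a_1$ is placed above $a_2$ with probability $1/2$. Each unit increase of $B$ adds at most $\sqrt{6/n}$ to this probability. Therefore $3/4\le1/2+\gamma^*\sqrt{6n}/(m-1)$, which is the claim. $\square$

## 4 Reweighted Approval Voting Has Optimal Mallows Sample Complexity

We first describe the idea informally. An agent of width $\lambda$ separates an adjacent pair with probability about $\lambda/m$. If her vote had weight $1/\lambda$, it would contribute about $\gamma/m$ to the expected score difference. Its variance would be about $1/(m\lambda)$, which is at most $(2\gamma+1/m)/m$. Both expressions are linear in $\gamma$, so only the average advantage would matter, and (2) would follow.

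The width is unknown, but a vote reveals it roughly through $\sqrt{\delta(S,\sigma^*)}$. We replace $\sigma^*$ here by an estimate whose error is halved in each stage. When two alternatives are compared, the weights treat them symmetrically, so that a mistake in the estimate does not reinforce itself.

**The rule.** *Reweighted approval* requests votes of independent, uniformly random sizes. It uses the *scales* $D\in\{2,4,\dots,2^{\lceil\log_2m\rceil}\}$, all smaller than $2m$. Define
$$w_D(t)=\frac1t+\left(\frac Dt\right)^{5/4},\qquad \rho_D=\frac1D+\sqrt{\frac Dm},\qquad \rho=\sum_D\rho_D\le6.$$
The second term of $w_D$ lets the intermediate stages use few votes, which avoids an extra factor of $\ln m$.

Each agent is independently assigned to one group, joining $N_D$ with probability $\rho_D/\rho$. Start from an arbitrary ranking $\tau$ and perform the following steps for each scale $D$, from the largest to the smallest.

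1. For each pair $a,b$ with $|\tau(a)-\tau(b)|\ge2D$, declare the one ranked higher in $\tau$ the winner.
2. For every other pair, define
$$L_{ab}(S)=D+\left||S|-\frac{\tau(a)+\tau(b)}2\right|+\sqrt{\min\{\delta(S,\tau),\delta(S^{ab},\tau)\}}$$
and compute
$$Z_{ab}=\sum_{\ell\in N_D}w_D(L_{ab}(A_\ell))\,X_{ab}(A_\ell).$$
Declare $a$ the winner if $Z_{ab}>0$, and $b$ if $Z_{ab}<0$.
3. Replace $\tau$ by the ranking of the alternatives in non-decreasing order of their numbers of losses.

All ties are broken by a fixed order, and the final $\tau$ is returned. By (4), the rule needs $O(m^2)$ arithmetic operations and weight evaluations per vote, and $O(m^2)$ more per stage.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$, and let the agents have arbitrary parameters $p_\ell\in[1/2,1]$ with average $p^*>1/2$. If*
$$n\ge C\left(\frac m{2p^*-1}+\frac1{(2p^*-1)^2}\right)\ln\frac m\epsilon,$$
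*then reweighted approval returns the ground truth with probability at least $1-\epsilon$.*

The proof uses four lemmas about a single vote. In them, $S$ is a vote of uniformly random size from an agent with advantage $\gamma$ and width $\lambda$. We fix $a=a_i$ and $b=a_{i+d}$ with $d\ge1$, and put
$$X=X_{ab}(S),\qquad R=\big||S|-i\big|+\sqrt{\delta(S,\sigma^*)}.$$
Votes with small $R$ will receive large weights. The first lemma provides enough separating votes of adequate weight.

**Lemma 2.** *With $z=\lambda+d$, we have $\Pr[X\ne0,\ R\le316z]\ge z/(1200m)$.*

*Proof.* Let $\Delta=|\pi(a)-\pi(b)|$. By Lemma 1(b) and Markov's inequality, each of $a$ and $b$ is displaced by more than $16\lambda$ with probability at most $1/8$. By Lemma 1(c), $\Delta\le\lambda/8$ with probability at most $1/4$. With probability at least $1/2$, none of these three events occurs. In that case
$$z=33\lambda+(d-32\lambda)\le264\Delta+\Delta\le300\Delta,$$
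and all $\Delta$ sizes that separate $a$ and $b$ are within $16z$ of $i$. Thus
$$\sum_{r:|r-i|\le16z}\Pr[X\ne0\mid |S|=r]\ge z/600.$$
The sum has at most $33z$ terms. For each size, Lemma 1(b) shows that $\delta(S,\sigma^*)>(300z)^2$ has probability at most $2/300^2$. Excluding these outcomes reduces the sum by at most $66z/300^2\le z/1200$. The remaining outcomes have $R\le316z$, and each size has probability at least $1/m$. $\square$

The second lemma says that a noisy agent rarely produces a separating vote of large weight. Very small and very large votes need separate treatment, because they can look accurate by chance.

**Lemma 3.** *For every $t\ge1$,*
$$\Pr[X\ne0,\ R\le t]\lesssim\frac1m\min\left\{t,\ \frac t\lambda+\frac{t^3}{\lambda^2}\right\}.$$

*Proof.* It suffices to bound $\Sigma=\sum_r\Pr[X\ne0,R\le t\mid|S|=r]$ by a constant times the minimum. Only sizes with $|r-i|\le t$ contribute, so $\Sigma\le3t$. This proves the first bound, and also the second when $t\ge\lambda/300^2$.

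Assume now that $t<\lambda/300^2$, and set
$$k=2+\left\lceil\sqrt t+t\sqrt{t/\lambda}\right\rceil.$$
Then $k\le5t$ and $k^2\lesssim t+t^3/\lambda$.

If $r\le k$, separation requires $a$ or $b$ to be in the first $k$ positions of $\pi$. By Lemma 1(c), this has probability at most $2k/\lambda$. The same bound holds if $m-r\le k$. Together, these sizes contribute at most $4k^2/\lambda\lesssim t/\lambda+t^3/\lambda^2$.

For every other size $r$, we claim that $\delta(S,\sigma^*)\le t^2$ has conditional probability $O(1/\lambda)$. As at most $3t$ sizes contribute, this will complete the proof.

Reversing both $\pi$ and $\sigma^*$ and complementing $S$ preserves the model and the value of $\delta$. So we may assume that $k<r\le m/2$. Consider the $k$ variables $G_j$ of (F1) with $r-k<j\le r$. Each has more than $m/2$ values in its range, so its normalizing sum is at least $\lambda/2$ and each value has probability at most $2/\lambda$.

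The $j$-th alternative of $\pi$ precedes $G_j-1$ alternatives that are better in $\sigma^*$, and at most $r-j\le k-1$ of them are approved. Hence $\delta(S,\sigma^*)\ge\sum_jG_j-k^2$, and $\delta(S,\sigma^*)\le t^2$ implies $\sum_jG_j\le26t^2$. The number of $k$-tuples of positive integers with sum at most $26t^2$ is $\binom{\lfloor26t^2\rfloor}k\le(26et^2/k)^k$. By independence, the probability in the claim is at most
$$\left(\frac{52e\,t^2}{k\lambda}\right)^k\le\left(150\sqrt{t/\lambda}\right)^k\le150^2\,\frac t\lambda\,2^{-\sqrt t}\lesssim\frac1\lambda.$$
The first inequality uses $k\ge t\sqrt{t/\lambda}$. The second uses $150\sqrt{t/\lambda}\le1/2$ and $k-2\ge\sqrt t$. $\square$

Call a ranking $\tau$ *$D$-close* if $|\tau(c)-\sigma^*(c)|<D$ for every $c\in A$. For such a ranking, the observable quantity $L_{ab}$ can stand in for $R$.

**Lemma 4.** *If $\tau$ is $D$-close and $|\tau(a)-\tau(b)|<2D$, then $L_{ab}(S)\le R+9D$ and $R\le8L_{ab}(S)$.*

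*Proof.* Consider rankings $\sigma,\sigma'$ in which the positions of every alternative differ by at most $u$. Let $T=\mathrm{top}_{|S|}(\sigma)$, $h=|S\setminus T|$ and $x=\sqrt{\delta(S,\sigma)}$. Every pair in $(S\setminus T)\times(T\setminus S)$ is counted by $\delta(S,\sigma)$, so $h\le x$. By (4),
$$\delta(S,\sigma')\ge\sum_{c\in S}\sigma'(c)-\sum_{c\in T}\sigma'(c)\ge x^2-2hu\ge x(x-2u).$$
Thus $\sqrt{\delta(S,\sigma')}\ge x-2u$. By symmetry, the two square roots differ by at most $2u$.

Now $\delta(S^{ab},\tau)=\delta(S,\tau')$, where $\tau'$ is $\tau$ with $a$ and $b$ exchanged. Both $\tau$ and $\tau'$ are $3D$-close. So the square root in $L_{ab}(S)$ is within $6D$ of $\sqrt{\delta(S,\sigma^*)}$. Also, $(\tau(a)+\tau(b))/2$ is within $2D$ of $i$. Hence $|L_{ab}(S)-D-R|\le8D$. Both claims follow, since $L_{ab}(S)\ge D$. $\square$

We can now estimate the contribution of one vote to $Z_{ab}$.

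**Lemma 5.** *Let $D$ be a scale, and let $\tau$ be a fixed $D$-close ranking with $|\tau(a)-\tau(b)|<2D$. If $d\ge D/4$, then $Y=w_D(L_{ab}(S))X$ satisfies $|Y|\le2$ and*
$$\mathbb E[Y]\gtrsim\frac{D\gamma}m,\qquad \mathbb E[Y^2]\lesssim\mathbb E[Y]+\frac{D^2}{m^2}\rho_D.$$

*Proof.* Write $w=w_D$, $L=L_{ab}(S)$ and $\Lambda=\lambda+D$. For $t>0$ and $K\ge1$, we have
$$K^{-5/4}w(t)\le w(Kt)\le K^{-1}w(t).\tag{7}$$
In particular, $w(t)$ and $tw(t)^2$ are decreasing. For $t\ge D$, we have $w(t)\le2$ and $tw(t)\le2D$. Hence $|Y|\le2$.

*The mean.* The assumptions imply $D/4\le d<4D$. On the event in Lemma 2, Lemma 4 gives $L\lesssim\Lambda$, and then $w(L)\gtrsim w(\Lambda)$ by (7). Since $L$ is invariant under $S\mapsto S^{ab}$, Lemma 1(a) yields
$$\mathbb E[Y]=\theta_d\,\mathbb E[w(L)|X|]\gtrsim\min\{1,d\gamma\}\,\frac{\lambda+d}m\,w(\Lambda).$$
As $\gamma\lambda\le1$, we have $\min\{1,d\gamma\}(\lambda+d)\ge d\gamma\lambda$. Therefore
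$$\mathbb E[Y]\gtrsim\frac Dm\,\gamma\lambda\,w(\Lambda).\tag{8}$$
If $\lambda\ge D$, then $\lambda w(\Lambda)\ge\lambda/\Lambda\ge1/2$. Otherwise, $\lambda w(\Lambda)\ge w(2D)\ge2^{-5/4}$. In both cases, (8) gives $\mathbb E[Y]\gtrsim D\gamma/m$.

*The second moment.* Let $t$ range over $D,2D,4D,\dots$. If $t\le L<2t$, then $w(L)\le w(t)$, and $R\le16t$ by Lemma 4. Lemma 3 gives
$$m\,\mathbb E[Y^2]\lesssim\sum_{t\ge\lambda}tw(t)^2+\frac1\lambda\sum_{t<\lambda}tw(t)^2+\frac1{\lambda^2}\sum_{t<\lambda}t^3w(t)^2.$$
By (7), doubling $t$ at least halves $tw(t)^2$ and multiplies $t^3w(t)^2$ by at least $\sqrt2$. We use this to bound the three parts.

- The first sum starts at some $t\ge\Lambda/2$, so it is $O(\Lambda w(\Lambda)^2)$.
- The second part is at most $2Dw(D)^2/\lambda\le8D/\lambda$.
- The third sum is empty unless $D<\lambda$. In that case it is dominated by its last term, for which $\Lambda/4\le t<\lambda$. So the third part is also $O(\Lambda w(\Lambda)^2)$.

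Consequently,
$$\mathbb E[Y^2]\lesssim\frac D{m\lambda}+\frac{\Lambda w(\Lambda)^2}m.\tag{9}$$
By (3), the first term is at most $2D\gamma/m+D/m^2$. This is within the required bound, since $\rho_D\ge1/D$.

For the second term, we consider two cases. If $\lambda\le m/2$, then (3) gives $\gamma\lambda\ge1/4$. The term is at most $2Dw(\Lambda)/m$, which is $O(\mathbb E[Y])$ by (8). If $\lambda>m/2$, then $\Lambda>m/2$, and
$$\frac{\Lambda w(\Lambda)^2}m\lesssim w(m)^2\lesssim\frac1{m^2}+\left(\frac Dm\right)^{5/2}\le\frac{D^2}{m^2}\rho_D.\qquad\square$$

*Proof of Theorem 3.* Define $H$ by $n=H(m/\gamma^*+1/(\gamma^*)^2)$. Then $n\gamma^*\ge Hm$ and $n(\gamma^*)^2\ge H$. Let $n_D=n\rho_D/\rho$ be the expected size of $N_D$, and note that $n_D\ge n/(6D)$.

Call the grouping *good* if, for every scale $D$,
$$|N_D|\le2n_D\qquad\text{and}\qquad\sum_{\ell\in N_D}\gamma_\ell\ge n_D\gamma^*/2.$$
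Both quantities are sums of independent variables with values in $[0,1]$. By Chernoff bounds, the two conditions fail with probability at most $e^{-n_D/3}$ and $e^{-n_D\gamma^*/8}$, respectively. Since $D<2m$, we have $n_D\gamma^*\ge H/12$, so each probability is at most $e^{-H/96}$.

Fix a good grouping. The initial ranking is $D$-close for the largest scale $D$. We show that a stage which starts with a $D$-close ranking is very likely to end with a $D/2$-close one.

Condition on the votes used in earlier stages, and suppose that $\tau$ is $D$-close. The votes of $N_D$ are still independent and have their original distributions. Consider $a=a_i$ and $b=a_{i+d}$ with $d\ge D/4$. If this pair is decided in Step 1, it is decided correctly, because $\tau$ is $D$-close.

Otherwise, $Z_{ab}=\sum_{\ell\in N_D}Y_\ell$, and Lemma 5 applies to each summand. Writing $M=\mathbb E[Z_{ab}]$ and $W=\sum_\ell\mathbb E[Y_\ell^2]$, we get
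$$M\gtrsim\frac{n_D\gamma^*D}m\ge\frac H6,\qquad W\lesssim M+n_D\rho_D\frac{D^2}{m^2}.$$
As $|Y_\ell|\le2$, Bernstein's inequality gives $\Pr[Z_{ab}\le0]\le\exp(-M^2/(2W+3M))$. The exponent satisfies
$$\frac{M^2}{2W+3M}\gtrsim\min\left\{M,\frac{M^2m^2}{n_D\rho_DD^2}\right\}\gtrsim\min\left\{H,\frac{n(\gamma^*)^2}\rho\right\}\gtrsim H.$$
So the pair is decided wrongly with probability at most $e^{-cH}$, for an absolute constant $0<c\le1/96$.

Suppose that all pairs with $d\ge D/4$ are decided correctly, and let $h=\lceil D/4\rceil-1$. The number of losses of each $a_i$ is then within $h$ of $i-1$. It follows that the $k$-th smallest number of losses is within $h$ of $k-1$. If Step 3 puts $a_i$ in position $k$, then $|k-i|\le2h<D/2$. So the new ranking is $D/2$-close.

If all stages succeed, the final ranking is $1$-close and thus equals $\sigma^*$. The total failure probability is at most
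$$\lceil\log_2m\rceil\left(2+\binom m2\right)e^{-cH}\le m^3e^{-cH}.$$
This is at most $\epsilon$ when $H\ge(3/c)\ln(m/\epsilon)$. $\square$

## 5 Counting Approvals Is Optimal for Identical Agents

When all agents have the same parameter $p>1/2$, no weights are needed. The analysis also covers *balanced approval*, which deterministically assigns each size to $\lfloor n/(m-1)\rfloor$ or $\lceil n/(m-1)\rceil$ agents and then counts approvals. We start from the Chernoff calculation of Garg *et al.* [2019, Proposition 3] and combine it with Lemma 1. Let
$$\kappa=1-2\sqrt{p(1-p)}=1-\sqrt{1-\gamma^2}\ge\gamma^2/2.$$

**Theorem 4.** *For identical agents and $\epsilon\in(0,1)$, both randomized and balanced approval succeed with probability at least $1-\epsilon$ when*
$$n\ge m+\left(\frac{16m}\gamma+\frac8{\gamma^2}\right)\ln\frac m\epsilon.$$

*Proof.* Suppose that vote $\ell$ separates $a_i$ and $a_{i+1}$ with probability $s_\ell$. By Lemma 1(a), $X_i(A_\ell)$ equals $1$ with probability $ps_\ell$ and $-1$ with probability $(1-p)s_\ell$. For $p<1$, we get $\mathbb E[\phi^{X_i(A_\ell)/2}]=1-\kappa s_\ell$. Markov's inequality gives
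$$\Pr\Big[\sum_\ell X_i(A_\ell)\le0\Big]\le\prod_\ell(1-\kappa s_\ell),$$
and for $p=1$ this bound is immediate.

Let $g_i=\mathbb E|\pi(a_i)-\pi(a_{i+1})|$. This is the sum of the separation probabilities over all sizes, so both rules satisfy $\sum_\ell s_\ell\ge g_i\lfloor n/(m-1)\rfloor$. Their failure probability is therefore at most
$$\sum_{i=1}^{m-1}\exp\left(-\kappa g_i\left\lfloor\frac n{m-1}\right\rfloor\right).\tag{10}$$
Lemma 1(c) gives $g_i\ge\int_0^{\lambda/2}(1-2u/\lambda)\,du=\lambda/4$, so $\kappa g_i\ge\gamma^2\lambda/8$. By (3) and the assumption on $n$, we have $\lfloor n/(m-1)\rfloor\ge8\ln(m/\epsilon)/(\gamma^2\lambda)$. Hence (10) is at most $\epsilon$. $\square$

Caragiannis and Micha observed in experiments that the success probability rises steeply with $n$. We prove that there is a sharp threshold, located at
$$n^*=\frac\gamma\kappa\,m\ln m=\frac{1+\sqrt\phi}{1-\sqrt\phi}\,m\ln m.$$

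**Theorem 5.** *Fix $p_0>1/2$ and $\eta\in(0,1)$. Let all agents have the same parameter $p\in[p_0,1]$. The following hold as $m\to\infty$, uniformly in $p$.*

*(a) If $n\ge(1+\eta)n^*$, randomized and balanced approval succeed with probability $1-o(1)$.*

*(b) If $n\le(1-\eta)n^*$ and the sizes are drawn independently from any common distribution, every rule recovers a uniformly random ground truth with probability $o(1)$.*

*Proof.* Constants in this proof may depend on $p_0$ and $\eta$.

(a) Summing Lemma 1(a) over all sizes gives $\gamma g_i=\mathbb E[\pi(a_{i+1})]-\mathbb E[\pi(a_i)]$. In (F2), both $\mathbb E[U_i]$ and $\mathbb E[V_i]$ tend to $\phi/(1-\phi)$ as $\min\{i,m-i\}\to\infty$, uniformly in $p\geq p_0$. Hence $\gamma g_i\ge1-\eta/3$ for all but $O(1)$ indices. For the remaining ones we use $g_i\ge1$. Thus (10) is
$$O(m^{-\gamma})+O\big(m^{1-(1+\eta)(1-\eta/3)}\big)=o(1).$$

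(b) Give the rule a Poisson number of votes with mean $n'=(1-\eta/2)n^*$. It receives at least $n$ votes with probability $1-o(1)$, so it suffices to prove the claim in this model.

Let $s_i$ be the probability that a vote separates $a_i$ and $a_{i+1}$. By (5), $\sum_is_i\le1/\gamma$. So $\Omega(m)$ indices satisfy $s_i\le(1+\eta/2)/(\gamma m)$, and hence
$$\kappa n's_i\le(1-\eta^2/4)\ln m.$$
Let $h=\lceil\ln^2m\rceil$. Choose a set $I$ of $\Omega(m/h)$ such indices, with pairwise distances greater than $2h$.

By Lemma 1(b), a vote whose size differs from $i$ by more than $h$ separates $a_i$ and $a_{i+1}$ with probability at most $2\phi^h$. Since $n'm\phi^h=o(1)$, with probability $1-o(1)$ this happens for no vote and no $i$.

For $i\in I$, consider the votes whose size is within $h$ of $i$. The numbers of them with $X_i=1$ and with $X_i=-1$ are Poisson, with means $p\nu_i$ and $(1-p)\nu_i$ for some $\nu_i\le n's_i=O(\ln m)$. All these counts are independent, because the ranges of sizes are disjoint. With $\xi=\nu_i\sqrt{p(1-p)}$, the two counts for $i$ are equal with probability
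$$e^{-\nu_i}\sum_{k\ge0}\frac{\xi^{2k}}{(k!)^2}=e^{-\kappa\nu_i}\sum_{k\ge0}\Pr[\mathrm{Poisson}(\xi)=k]^2\ge\frac{e^{-\kappa\nu_i}}{4(\nu_i+1)}.$$
The last step follows from the Cauchy–Schwarz inequality, since the values $k\le2\xi\le\nu_i$ carry probability at least $1/2$.

The expected number of indices with equal counts is therefore $\Omega(m^{\eta^2/4}/\ln^3m)$. By independence, with probability $1-o(1)$ at least $\ln m$ adjacent pairs of the ground truth are tied in approval score.

By (4), exchanging two alternatives with equal scores does not change the likelihood of a ranking. So any ranking with at least $\ln m$ tied adjacent pairs has posterior probability at most $1/\ln m$. Every rule thus succeeds with probability at most $o(1)+1/\ln m$. $\square$

For $m=50$ and $p=0.95$, $0.75$ and $0.6$, the value of $n^*$ is about $310$, $730$ and $1940$. Although the theorem is asymptotic, these figures are close to the $250$, $800$ and $2250$ agents with which Caragiannis and Micha observed 90% accuracy.

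Theorem 5 also covers the low-noise range in which Theorem 1 is weak. As a result, Theorem 3 is tight for every value of $p^*$.

**Corollary 1.** *Let $m\ge3$, $0<\epsilon\le1/4$ and $\gamma^*\in(0,1]$. With independent uniform vote sizes, the optimal sample complexity over populations of average advantage $\gamma^*$ is*
$$\Theta\left(\left(\frac m{\gamma^*}+\frac1{(\gamma^*)^2}\right)\ln\frac m\epsilon\right).$$

*Proof.* The upper bound is Theorem 3. For the lower bound, take identical agents. Theorem 1 handles $\gamma^*\le3/4$.

If $\gamma^*>3/4$, then by (5) some adjacent pair is separated with probability $s\le\frac4{3(m-1)}\le\frac23$. A profile in which no vote separates this pair is equally likely under both of its orders. Hence $2\epsilon\ge(1-s)^n\ge e^{-3n/(m-1)}$, which gives $n\gtrsim m\ln(1/\epsilon)$. This suffices when $m$ is bounded by an absolute constant. For larger $m$, Theorem 5(b) with $p_0=7/8$ and $\eta=1/2$ also gives $n\ge\frac12m\ln m$. $\square$

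## 6 Discussion

Up to a constant factor, a crowd of unknown and uneven competence can be used as efficiently as a homogeneous crowd with the same average noise parameter. Counting approvals does not achieve this, whereas reweighting does. We have not optimized the constant in Theorem 3, and the one given by our proof is large. For small $m$, bound (1) may therefore be numerically smaller. A rule with the same guarantee and a small constant would be useful in practice.

Two further questions remain. Theorem 5(b) concerns independent sizes, so it does not determine the exact threshold for balanced or adaptive sizes. Also, our weights rely on the swapping identity of Lemma 1(a), which is specific to the Mallows model. It would be interesting to know whether the average competence governs the sample complexity in other noise models as well.
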